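\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Contractivity of Stochastic Interpolation Flow\\ by a Squaring Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Daniels showed that the stochastic interpolation flow from a Gaussian to a strongly log-concave distribution is Lipschitz with Caffarelli's sharp constant. The short proofs of this theorem take their main estimate from the Brascamp--Lieb or the Pr\'ekopa--Leindler inequality. We give a short proof that assumes neither. The theorem reduces to showing that a certain best constant $K$ is at most $1$. One use of convexity gives $K\le 2^d$, and one linear change of variables gives $K^2\le K$. The rest is calculus.
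\end{abstract}

\section{Introduction}

Stochastic interpolation produces samples from a target distribution by moving Gaussian samples along an ordinary differential equation. The Lipschitz constant of the resulting flow controls how errors propagate in the sampler. It also determines the constants with which Gaussian functional inequalities pass to the target.

\begin{definition}[Isotropic linear interpolant \cite{ABV,Daniels}]
Let $X_0\sim\mu_0=\cN(0,I_d)$ and $X_1\sim\mu_1$ be independent, with $\E|X_1|^2<\infty$. Let $\alpha,\beta\in C^2([0,1])$ be positive on $(0,1)$, with $\alpha_0=\beta_1=1$ and $\alpha_1=\beta_0=0$. The interpolant, its velocity and its flow are defined by
\[
X_t=\alpha_tX_0+\beta_tX_1,\qquad v_t(x)=\E[\dot X_t\mid X_t=x],\qquad \partial_tf_t=v_t\circ f_t,\quad f_0=\mathrm{id}.
\]
\end{definition}

We write $\mu_t$ for the density of $X_t$. The flow pushes $\mu_0$ forward to $\mu_t$ \cite{ABV}, although we will not need this fact. Dots denote time derivatives, $D$ denotes the Jacobian in space, and $C^1(\R^d)$ carries the topology of locally uniform convergence of functions and their gradients. Given $\kappa\ge0$, put
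\[
w_t=\alpha_t\dot\beta_t-\dot\alpha_t\beta_t,\qquad
q_t=\kappa\alpha_t^2+\beta_t^2,\qquad
\lambda_t=\frac{\dot q_t}{2q_t}=\frac{\kappa\alpha_t\dot\alpha_t+\beta_t\dot\beta_t}{\kappa\alpha_t^2+\beta_t^2}.
\]
We call the coefficients \emph{monotone} if $w_t\ge0$ for all $t$. This holds, for example, when $\alpha$ decreases and $\beta$ increases.

Caffarelli \cite{Caffarelli} proved that the optimal transport map from $\mu_0$ to $e^{-V_1}$ is $\kappa^{-1/2}$-Lipschitz when $\nabla^2V_1\succcurlyeq\kappa I_d$ and $\kappa>0$. The main theorem of Daniels gives the same constant for $f_1$.

\begin{theorem}[Daniels \cite{Daniels}]\label{thm:main}
Let $\mu_1=e^{-V_1}$, where $V_1\in C^2(\R^d)$ and $\nabla^2V_1\succcurlyeq\kappa I_d$ for some $\kappa\ge0$.
\begin{enumerate}
\item There is $\phi\in C^1([0,1],C^1(\R^d))$ such that $v_t=\nabla\phi_t$.
\item If $w_t\ge0$, then $Dv_t(x)=\nabla^2\phi_t(x)\preccurlyeq\lambda_tI_d$ for all $x$. If $w_t\le0$, the reverse inequality holds.
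\item For all coefficients, monotone or not, and all $t$ and $x$,
\[
\|Df_t(x)\|_{\mathrm{op}}\le\sqrt{\alpha_t^2+\beta_t^2/\kappa}.
\]
\end{enumerate}
\end{theorem}

When $\kappa=0$, part 3 is void, and part 2 is read for $t>0$ because $\lambda_0$ is undefined. The condition $w_t\ge0$ in part 2 is not printed in \cite{Daniels}, but it is used in the proof there. Section \ref{sec:nonmonotone} shows that it cannot be dropped.

We start from the standard expression for the velocity in terms of the score \cite{ABV,GHJ}. For $0<t<1$, the density
\begin{equation}\label{eq:density}
\mu_t(x)=(2\pi\alpha_t^2)^{-d/2}\int\exp\Big(-V_1(y)-\frac{|x-\beta_ty|^2}{2\alpha_t^2}\Big)\,dy
\end{equation}
is smooth and positive, and differentiating it gives $\E[X_0\mid X_t=x]=-\alpha_t\nabla\log\mu_t(x)$. Since $\beta_t\dot X_t=\dot\beta_tX_t-w_tX_0$, we obtain
\begin{equation}\label{eq:velocity}
v_t(x)=\frac{\dot\beta_t}{\beta_t}\,x+\frac{\alpha_tw_t}{\beta_t}\,\nabla\log\mu_t(x).
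\end{equation}
At the endpoints, independence gives
\begin{equation}\label{eq:endpoints}
v_0(x)=\dot\alpha_0x+\dot\beta_0\,\E X_1,\qquad v_1(x)=\dot\beta_1x.
\end{equation}
Thus each $v_t$ is a gradient, and the substance of the theorem is an upper bound on $\nabla^2\log\mu_t$. Our contribution is the three-step proof of Lemma \ref{lem:squaring}, which supplies that bound.

\section{Related Work}

\subsection{Lipschitz Transport}

Kim and Milman \cite{KM} built a contraction from the Ornstein--Uhlenbeck flow. They reduced its contractivity to the preservation of log-concavity, for which they quoted the Pr\'ekopa--Leindler inequality. Our reduction of Theorem \ref{thm:main} to Lemma \ref{lem:squaring} is theirs, written for general coefficients.

Daniels \cite{Daniels} expresses $Dv_t$ through a conditional covariance and quotes the Brascamp--Lieb variance inequality. The same route appears in Mikulincer and Shenfeld \cite{MS} for the heat flow map, and in Gao, Huang and Jiao \cite{GHJ} for interpolants with $\dot\alpha\le0\le\dot\beta$. St\'ephanovitch \cite{Steph} has since obtained Lipschitz bounds for H\"older perturbations of strongly convex potentials.

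\subsection{Marginals of Log-Concave Functions}

On both routes, the difficulty lies in the quoted inequality. The usual proofs of these inequalities use induction on the dimension together with a one-dimensional argument \cite{BL,SW}, diffusion methods \cite{BGL,Borell}, or a derivation of one from the other \cite{BobkovLedoux}.

The statement of Lemma \ref{lem:squaring} is a case of Pr\'ekopa's theorem \cite{Prekopa}, and the bound $K\le1$ in its proof is a form of Anderson's inequality \cite{Anderson}. The closest earlier proof is a 1974 argument of Brascamp and Lieb, published in \cite{Simon} and reproduced in \cite[Section 3.1.3]{SW}. The identity \eqref{eq:doubling}, which reduces general functions to even ones, is taken from it. That argument integrates out one coordinate at a time and handles the even case by a separate lemma on level sets. We apply the identity to the even case itself, so that neither the induction nor the separate lemma is needed.

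To our knowledge this step is new, but removing a crude constant by self-improvement is an old device. It underlies the tensor power trick, and a non-sharp $L^2$ extension theorem is known to yield the complex version of Pr\'ekopa's theorem (see the account in \cite[Section 4]{Inayama}). A related doubling argument of Ball is applied to even log-concave functions by Nakamura and Tsuji \cite{NT} and by Milman \cite{Milman}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $\mathcal W$ be the class of convex functions $W:\R^d\times\R^d\to\R$ such that, for each $x$, $W(x,y)/|y|\to\infty$ as $|y|\to\infty$. For $W\in\mathcal W$, the function $W(x,\cdot)$ attains its minimum, and
\[
M_W(x)=\int_{\R^d}e^{-W(x,y)}\,dy
\]
is positive and finite. Call $W$ \emph{even} if $W(-x,-y)=W(x,y)$. In that case $M_W$ is even too.

\begin{lemma}\label{lem:squaring}
If $W\in\mathcal W$, then $M_W(x+h)\,M_W(x-h)\le M_W(x)^2$ for all $x,h\in\R^d$.
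\end{lemma}

\begin{proof}
Let $K$ be the supremum of $M_W(h)/M_W(0)$ over all $h$ and all even $W\in\mathcal W$.

\emph{Step 1: $K\le2^d$.} Let $W$ be even and let $y_0$ minimize $W(h,\cdot)$. The point $(0,u)$ is the midpoint of $(h,y_0+2u)$ and $(-h,-y_0)$, so
\[
W(0,u)\le\tfrac12W(h,y_0+2u)+\tfrac12W(h,y_0)\le W(h,y_0+2u).
\]
Exponentiating and integrating in $u$ gives $M_W(0)\ge2^{-d}M_W(h)$.

\emph{Step 2: doubling.} Let $W\in\mathcal W$ be arbitrary and fix $x$. For each $z\in\R^d$, the function
\[
W_z(h,u)=W(x+h,z+u)+W(x-h,z-u)
\]
is an even member of $\mathcal W$. The substitution $(y,y')=(z+u,z-u)$ gives
\begin{equation}\label{eq:doubling}
M_W(x+h)\,M_W(x-h)=2^d\int M_{W_z}(h)\,dz.
\end{equation}
Bound the integrand by $KM_{W_z}(0)$ and use \eqref{eq:doubling} again with $h=0$. This yields
\begin{equation}\label{eq:K}
M_W(x+h)\,M_W(x-h)\le K\,M_W(x)^2.
\end{equation}

\emph{Step 3: squaring.} For even $W$ and $x=0$, inequality \eqref{eq:K} reads $M_W(h)^2\le KM_W(0)^2$. Taking the supremum gives $K^2\le K$. Since $K$ is finite, $K\le1$, and \eqref{eq:K} proves the lemma.
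\end{proof}

\medskip\noindent\emph{Proof of Theorem \ref{thm:main}.}
The field $v$ is $C^1$ on $[0,1]\times\R^d$. This is a matter of differentiating under the integral sign, which we carry out in Lemma \ref{lem:regularity}. Each $v_t$ is a gradient, so $\phi_t(x)=\int_0^1\langle v_t(sx),x\rangle\,ds$ satisfies $\nabla\phi_t=v_t$. Both $\phi$ and $\nabla\phi$ are jointly $C^1$, which proves part 1.

At the endpoints, part 2 holds with equality by \eqref{eq:endpoints}. For $0<t<1$, completing the square in \eqref{eq:density} gives
\[
\mu_t(x)=(2\pi\alpha_t^2)^{-d/2}\,e^{-\kappa|x|^2/(2q_t)}\,M_W(x),
\]
where
\[
W(x,y)=\Big(V_1(y)-\frac\kappa2|y|^2\Big)+\frac{|q_ty-\beta_tx|^2}{2\alpha_t^2q_t}.
\]
The term in parentheses is convex, and so is bounded below by an affine function. Hence $W\in\mathcal W$. By Lemma \ref{lem:squaring}, the smooth function $\log M_W$ has nonpositive second differences, so $\nabla^2\log M_W\preccurlyeq0$. Differentiating \eqref{eq:velocity} now proves part 2:
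\begin{equation}\label{eq:jacobian}
Dv_t=\underbrace{\Big(\frac{\dot\beta_t}{\beta_t}-\frac{\kappa\alpha_tw_t}{\beta_tq_t}\Big)}_{=\ \lambda_t}I_d+\frac{\alpha_tw_t}{\beta_t}\,\nabla^2\log M_W.
\end{equation}

For part 3, let $\kappa>0$ and suppose first that the coefficients are monotone. Part 2 gives $\langle v_t(a)-v_t(b),a-b\rangle\le\lambda_t|a-b|^2$. Taking $b=0$ shows that trajectories cannot escape to infinity, so the $C^1$ field $v$ has a unique $C^1$ flow on $[0,1]$. Taking $a=f_t(x)$ and $b=f_t(x')$, and recalling that $2\lambda_t=\dot q_t/q_t$, we find
\[
\frac{d}{dt}\,\frac{|f_t(x)-f_t(x')|^2}{q_t}\le0.
\]
Thus $f_t$ is Lipschitz with constant $\sqrt{q_t/q_0}=\sqrt{\alpha_t^2+\beta_t^2/\kappa}$. The change of time in the next section removes the monotonicity assumption.\hfill$\square$

\section{Non-Monotone Coefficients}\label{sec:nonmonotone}

The hypotheses of Theorem \ref{thm:main} allow $w_t$ to be negative, a case that the argument in \cite{Daniels} does not reach. We treat it by the known rule for passing between schedules (see, for example, the transfer formula in \cite{CVX}).

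Let $\bar X,\bar v,\bar f$ correspond to the monotone coefficients $(1-t,t)$. Put $c_t=\alpha_t+\beta_t>0$ and $\tau_t=\beta_t/c_t\in[0,1]$. Then $X_t=c_t\bar X_{\tau_t}$. Differentiating and conditioning gives
\[
v_t(x)=\frac{\dot c_t}{c_t}\,x+c_t\dot\tau_t\,\bar v_{\tau_t}(x/c_t).
\]
By the chain rule, $c_t\bar f_{\tau_t}$ solves the flow equation for $v$, and it is the identity at $t=0$. Hence $f_t=c_t\bar f_{\tau_t}$, and
\[
\|Df_t(x)\|_{\mathrm{op}}\le c_t\sqrt{(1-\tau_t)^2+\tau_t^2/\kappa}=\sqrt{\alpha_t^2+\beta_t^2/\kappa}.
\]
This proves part 3 for all coefficients.

The upper bound in part 2 does need $w_t\ge0$. Take $\mu_1=\cN(0,\operatorname{diag}(1,\tfrac12))$ and $\kappa=1$. By \eqref{eq:jacobian}, for $0<t<1$ the matrix $Dv_t-\lambda_tI_2$ has the eigenvalue
\[
\frac{\alpha_tw_t}{\beta_t}\Big(\frac1{\alpha_t^2+\beta_t^2}-\frac1{\alpha_t^2+\beta_t^2/2}\Big),
\]
which is positive whenever $w_t<0$. Such times exist if $\alpha=1-\beta$ and $\beta$ is not monotone, since then $w=\dot\beta$.

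\section{Discussion}

The main estimate rests on a midpoint inequality, a linear substitution and Tonelli's theorem. It is proved in every dimension at once, and it involves no covariance formula, no approximation and no derivative of $V_1$.

Lemma \ref{lem:squaring} is essentially no stronger than the theorem it serves. By \eqref{eq:velocity}, part 2 with $\kappa=0$ implies that convolution with an isotropic Gaussian preserves the log-concavity of a positive $C^2$ density. A linear change of variables extends this to every nondegenerate Gaussian. On $\R^d\times\R^d$, take the covariance $\operatorname{diag}(\varepsilon I_d,RI_d)$, multiply the convolution by $(2\pi R)^{d/2}$, and let $\varepsilon\to0$ and then $R\to\infty$. The limit is the first marginal of the density. So any proof of Theorem \ref{thm:main} also proves Pr\'ekopa's theorem for these densities.

Daniels states a second theorem, for a non-Gaussian base, which we do not treat: formula \eqref{eq:velocity} is special to the Gaussian. That statement also needs amending. For a standard Gaussian base, the target in Section \ref{sec:nonmonotone} and $\alpha_t^2+\beta_t^2=1$, its bound reads $\|Dv_t\|_{\mathrm{op}}\le0$, which would make $f_1$ a translation. It would be interesting to know whether a squaring argument can give sharp bounds for non-Gaussian bases.

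\appendix

\section{An Additional Lemma}

Regularity of the velocity up to the endpoints is left implicit in \cite{Daniels}. We check it here. Convexity plays no role.

\begin{lemma}\label{lem:regularity}
If $\mu_1$ is a positive $C^2$ density with finite second moment, then $v$ is $C^1$ on $[0,1]\times\R^d$.
\end{lemma}

\begin{proof}
For $t<1$, the identity $\alpha_t\dot X_t=\dot\alpha_tX_t+w_tX_1$ and Bayes' rule give
\[
v_t(x)=\frac{\dot\alpha_t}{\alpha_t}\,x+\frac{w_t}{\alpha_t}\,\frac{\E[X_1k]}{\E[k]},\qquad k=\exp\Big(-\frac{|x-\beta_tX_1|^2}{2\alpha_t^2}\Big).
\]
The first derivatives of $k$ in $(t,x)$ are $O(1+|X_1|)$, locally uniformly on $[0,1)\times\R^d$. By dominated convergence, $v$ is $C^1$ there.

Formula \eqref{eq:velocity} holds on $(0,1]$, since at $t=1$ it agrees with \eqref{eq:endpoints}. For these times,
\[
\mu_t(x)=\beta_t^{-d}H(\alpha_t/\beta_t,\,x/\beta_t),\qquad H(r,z)=\E\,\mu_1(z-rX_0)>0.
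\]
It therefore suffices to show that $H$ is $C^2$ on $\R\times B$ for every ball $B$. Choose $\chi\in C_c^\infty(\R^d)$ equal to $1$ within distance $1$ of $B$, and write $\mu_1=\chi\mu_1+(1-\chi)\mu_1$. The first summand is $C^2$ with compact support, so its contribution to $H$ is $C^2$. The second summand is integrable, and it is integrated against the kernel $(2\pi r^2)^{-d/2}e^{-|z-y|^2/(2r^2)}$ only where $|z-y|\ge1$. On that region the kernel, extended by $0$ at $r=0$, is smooth in $(r,z)$ and each of its derivatives is bounded. This contribution is therefore smooth.
\end{proof}

\end{document}
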